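\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\algo}{\textsc{TrajSafe}}
\newcommand{\act}{\textsc{ActSafe}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\reach}{\overline{\mathcal{R}}{}^{\kappa}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\avg}{avg}

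\title{\algo{}: Safe Active Exploration at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns on a physical system has to respect its safety constraints in every episode. For dynamics in a reproducing kernel Hilbert space with Gaussian noise, \act{} (As et al., 2025) does so. It finds an $\epsilon$-optimal policy among those reachable in $H$ safe set expansions within order $HT^6d_s^3\gamma^3/\epsilon^2$ episodes, where $T$ is the horizon, $d_s$ the state dimension and $\gamma$ the information gain. We present \algo{}, which measures uncertainty by the Hellinger distance between laws of whole trajectories. In the same setting, it is safe throughout learning, competes with all policies reachable in \emph{any} number of expansions, and needs order $T^2\gamma(\gamma+d_s)/\epsilon^2$ episodes. We prove a lower bound that matches this up to logarithmic factors, on kernels of any finite rank greater than $d_s$. It also matches our separate dependence on the cost budget and the safety margin. For Mat\'ern kernels, where the earlier bound is finite only under high smoothness, we determine the optimal exponent of $1/\epsilon$ for every smoothness.
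\end{abstract}

\section{Introduction}
Reinforcement learning (RL) on real hardware faces two costs that a simulator hides. Every episode takes time, and a bad episode can do damage. \emph{Safe exploration} asks for algorithms that satisfy a constraint during the whole of learning and still find a good policy quickly.

A standard approach starts from a few policies known to be safe, runs them to learn about the system, and uses the data to certify further policies \citep{sui2015,berkenkamp2021}. \citet{as2025} carried this approach to model-based RL in continuous spaces. Their main theorem states that \act{} is safe in all episodes and that, after $n$ episodes, it returns a policy that is $\epsilon$-optimal among those reachable in $H$ expansions, provided that
\begin{equation}\label{eq:old}
n\;\gtrsim\;\frac{(H+1)\,T^6\,d_s^3\,\beta_n^4\,\gamma}{\epsilon^2}.
\end{equation}
Here $\gamma$ is the information gain of $n$ episodes, and $\beta_n$ is a confidence width whose standard value is of order $\sqrt\gamma$. The bound diverges as $H$ grows. It has a high power of the horizon, and it cannot be met for small $\epsilon$ unless $\gamma$ grows more slowly than $n^{1/3}$.

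We ask how much of \eqref{eq:old} is necessary, and answer with matching upper and lower bounds.

\paragraph{Contributions}
\begin{itemize}
\item We propose \algo{} and show that it is safe in every episode. With rewards and costs in $[0,1]$, cost budget $d\le T$ and safety margin $\kappa$, it is $\epsilon$-optimal once
\[
n\;\gtrsim\;\gamma(\gamma+d_s)\Big(\frac{T^2}{\epsilon^2}+\frac{dT}{\kappa^2}\Big)
\]
(Theorem~\ref{thm:main}). The comparator set contains the reachable sets of \act{} for all $H$ at once. The setting of \eqref{eq:old} is $\kappa=\epsilon$.
\item We show that both terms are necessary, each with the factor $\gamma^2$ up to logarithms (Theorem~\ref{thm:lower}).
\item For the Mat\'ern-$\nu$ kernel, $d_a$-dimensional actions and $\kappa=\epsilon$, we show that the minimax number of episodes is
\[
\widetilde\Theta\Big(\epsilon^{-2-\max\left\{\frac{d_a}{\nu},\,\frac{2(d_s+d_a)}{2\nu+d_s}\right\}}\Big)
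\]
for every $\nu>0$, with the other parameters fixed (Theorems~\ref{thm:matern} and~\ref{thm:matern-lower}). The exponent is the same as without a safety constraint.
\end{itemize}

\section{Related Works}
\paragraph{Provably safe exploration}
The closest work is \citet{as2025}, whose setting and two-stage design we keep. Two successors treat similar dynamics. \citet{wendl2026} bound the cumulative regret in a discounted problem. They assume a prior policy whose cost-to-go is, in every state, at most that of the optimal policy. \citet{vignola2026} replace the worst case over models by finitely many sampled models, which makes the method implementable. Like \citet{as2025}, they use the simulation lemma of \citet{kakade2020}, and they assume $\gamma_N^3=o(N)$. Our rule of exploring until no certified policy is uncertain, which avoids counting expansions, follows \citet{prajapat2024,prajapat2025} and \citet{vignola2026}. \citet{prajapat2025} also adapt kernel bandit lower bounds to dynamics learning. We know of no earlier matching bounds for the problem of \citet{as2025}.

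\paragraph{Constrained Markov decision processes (CMDPs)}
Safety in every episode has been achieved in tabular CMDPs \citep{liu2021,bura2022} and linear CMDPs \citep{kitamura2025}. These analyses mix a strictly safe policy with an optimal one. We borrow that argument for Corollary~\ref{cor:global}, but our main theorem holds for policy classes that allow no mixing.

\paragraph{Model-based RL without constraints}
\citet{kakade2020} obtain regret of order $\sqrt{T^3\gamma(\gamma+d_s)N}$ for our dynamics. We use their covering argument to get the sum $\gamma+d_s$. Hellinger distances are an established way to save factors of the horizon \citep{foster2024bc,wang2024}, and Lemma~\ref{lem:chain} is a Gaussian form of the known Hellinger chain rule \citep{foster2024oe}. The new step is to show that accuracy in this distance suffices for every expansion of \act{}, with no further loss in $T$.

\paragraph{Mat\'ern kernels}
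The factor $\sqrt\gamma$ in $\beta_n$ cannot be removed for general kernels \citep{hu2026ci}. For Mat\'ern bandits its effect can be reduced by partitioning the domain \citep{janz2020}. \citet{hu2026rl} determine the minimax regret of unconstrained RL when the transition \emph{density} on a compact state space lies in a Sobolev RKHS. Their two exponents correspond to ours. Their analysis already combines local polynomials, a Sobolev norm shared among cells, bounded state densities and a separate first step, and our Mat\'ern lower bound parallels their two hard families. Safe expansion needs a different kind of guarantee from a regret bound, namely control of the model error along an \emph{arbitrary} sequence of policies (Lemma~\ref{lem:local}). We obtain it with layered subsamples in the spirit of \citet{auer2002} and \citet{takemura2021}.

\section{Problem Setting}
We study an episodic CMDP \citep{altman1999} with horizon $T$, a fixed initial state $s_0$, and dynamics
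\[
s_{t+1}=f^*(z_t)+w_t,\qquad z_t=(s_t,a_t)\in\R^{d_s}\times\cA,\qquad \cA\subseteq\R^{d_a}.
\]
The function $f^*$ is unknown. The reward $r(z)\in[0,R_{\max}]$ and the cost $c(z)\in[0,C_{\max}]$ are known. We write $M_r=TR_{\max}$ and $M_c=TC_{\max}$.

A deterministic policy plays $a_t=\pi(s_t)$, where the map may depend on $t$. The policy class $\Pi$ is arbitrary. It may, but need not, contain finite mixtures, which draw a deterministic policy at the start of the episode. That draw then counts as part of the trajectory. Let $P_f^\pi$ and $\E_f^\pi$ denote the law of the trajectory and its expectation under policy $\pi$ and dynamics $f$. Put
\[
J_r(\pi,f)=\E_f^\pi\sum_{t=0}^{T-1}r(z_t),\qquad J_c(\pi,f)=\E_f^\pi\sum_{t=0}^{T-1}c(z_t).
\]
We omit the argument $f$ when $f=f^*$.

\paragraph{Task}
Given a budget $d\in[0,M_c]$, call $\pi$ \emph{safe} if $J_c(\pi)\le d$. In episode $n$ the agent deploys $\pi_n\in\Pi$ and observes the trajectory, with inputs $z_{n,0},\dots,z_{n,T-1}$. Every $\pi_n$ must be safe, and the agent should find a safe policy with large $J_r$ in few episodes. All functions, and all choices made by algorithms, are taken to be measurable.

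\section{\algo{}: Exploration with Trajectory-Level Uncertainty}
We first list the assumptions, then give the algorithm and its guarantee for general kernels. Section~\ref{sec:local} sharpens the guarantee for Mat\'ern kernels.

\subsection{Assumptions}
\begin{assumption}[Noise]\label{ass:noise}
The $w_t$ are independent $\mathcal N(0,\sigma^2I)$ vectors, with $\sigma>0$ known.
\end{assumption}

\begin{assumption}[Safe seed]\label{ass:seed}
A nonempty set $\cS_0\subseteq\Pi$ of safe policies is known.
\end{assumption}

\begin{assumption}[Model class]\label{ass:rkhs}
The kernel $k$ is bounded and has a separable RKHS. A class $\cF\ni f^*$ is known such that $\|f_l\|_k\le B$ for all $f\in\cF$ and all coordinates $l\le d_s$.
\end{assumption}

The last assumption is needed only to compare with the reachable sets of \citet{as2025}.

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
The cost is $L_c$-Lipschitz and every $f\in\cF$ is $L_f$-Lipschitz.
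\end{assumption}

Their setting is recovered by taking $\cF$ to be the $L_f$-Lipschitz members of the RKHS ball.

Let $K_n$ be the kernel matrix of the $nT$ inputs of the first $n$ episodes, $k_n(z)$ the vector of their kernel values with $z$, and $Y_{1:n}$ the matrix whose rows are the observed next states. The Gaussian process (GP) mean and variance are
\[
\mu_n(z)=Y_{1:n}^\top(K_n+\sigma^2I)^{-1}k_n(z),\qquad
\sigma_n^2(z)=k(z,z)-k_n(z)^\top(K_n+\sigma^2I)^{-1}k_n(z).
\]
The information gain $\gamma_m$ is the supremum of $\frac12\log\det(I+\sigma^{-2}K)$ over kernel matrices $K$ of $m$ inputs. For $\delta\in(0,1)$ define
\begin{equation}\label{eq:alpha}
\alpha_n=2\sqrt{d_s}\,B+2\sqrt{2\gamma_{nT}+2\log(2\cdot5^{d_s}/\delta)},\qquad
\Lambda_n=32\,\alpha_n^2\big(3\gamma_{nT}+\log(2/\delta)\big).
\end{equation}
Our sets of plausible models are $\cM_0=\cF$ and
\begin{equation}\label{eq:gpsets}
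\cM_n=\{f\in\cM_{n-1}:\ \|f(z)-\mu_n(z)\|\le\alpha_n\sigma_n(z)\text{ for all }z\}.
\end{equation}

\subsection{\algo{}: Algorithmic Framework}
\paragraph{Safe set expansion}
The comparator of \citet{as2025} is defined for deterministic policies. Let
\[
D(\pi,\pi')=\E^{\pi'}_{f^*}\sum_{t=0}^{T-1}\Big[\min\{L_c\|\pi(s_t)-\pi'(s_t)\|,2C_{\max}\}+M_c\min\Big\{\frac{L_f\|\pi(s_t)-\pi'(s_t)\|}{\sigma},1\Big\}\Big].
\]
Start from $\cR_0^\kappa=\cS_0$. The set $\cR_H^\kappa$ consists of $\cR_{H-1}^\kappa$ and all $\pi\in\Pi$ with $J_c(\pi')+D(\pi,\pi')\le d-\kappa$ for some $\pi'\in\cR^\kappa_{H-1}$. We compete with a set that contains all of these.

\begin{definition}\label{def:reach}
Let $\kappa>0$. A policy $\pi'$ \emph{vouches for} $\pi$ if there is a function $G$ of the trajectory, with values in $[0,3M_c]$, such that
\[
J_c(\pi,f)\le\E_f^{\pi'}G\quad\text{for all }f\in\cF,\qquad\text{and}\qquad \E_{f^*}^{\pi'}G\le d-\kappa .
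\]
The \emph{reachable set} $\reach$ consists of the endpoints of all finite sequences in $\Pi$ that start in $\cS_0$ and in which each policy vouches for the next.
\end{definition}

\paragraph{Interpretation of Definition~\ref{def:reach}}
A policy vouches for another if some bounded statistic of its own rollouts proves the other safe, with margin $\kappa$. The length of the sequence is unrestricted. The definition is used only in the analysis.

\begin{lemma}\label{lem:reach}
Let Assumptions~\ref{ass:noise}--\ref{ass:rkhs} hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:lip}, $\cR_H^\kappa\subseteq\reach$ for every $H$.
\item[(b)] $\reach$ contains every path in $\{\pi\in\Pi:J_c(\pi)<d-\kappa\}$ that starts in $\cS_0$ and is continuous for the pseudometric $\varrho(\pi,\pi')=\sup_{f\in\cF}|J_c(\pi,f)-J_c(\pi',f)|$.
\end{enumerate}
\end{lemma}

\paragraph{Algorithm sketch}
Let $h(P,Q)=\big(\int(\sqrt{dP}-\sqrt{dQ})^2\big)^{1/2}$ be the Hellinger distance. After $n$ episodes, the \emph{certified set} and the \emph{width} of a policy are
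\[
\cC_n=\cS_0\cup\Big\{\pi\in\Pi:\sup_{f\in\cM_n}J_c(\pi,f)\le d\Big\},\qquad
W_n(\pi)=\sup_{f,f'\in\cM_n}h(P_f^\pi,P_{f'}^\pi).
\]
\algo{} deploys certified policies of large width as long as any exist, and then plans pessimistically (Algorithm~\ref{alg}). If $\cM_n$ ever becomes empty, it falls back to a seed policy. It never evaluates $D$, which is an expectation under the unknown dynamics.

\begin{algorithm}[t]
\caption{\algo{}}\label{alg}
\begin{algorithmic}
\State \textbf{Init:} accuracy $\epsilon$, threshold $\eta$, $n=0$
\While{some $\pi\in\cC_n$ has $W_n(\pi)>\eta$}\Comment{Expansion stage}
\State Deploy any such policy as $\pi_{n+1}$
\State Increase $n$ by one and update $\cM_n$ and $\cC_n$
\EndWhile
\State Choose $\hat\pi\in\cC_n$ that maximizes $\inf_{f\in\cM_n}J_r(\pi,f)$ to within $\epsilon/2$\Comment{Exploitation stage}
\State Deploy $\hat\pi$ in all later episodes
\end{algorithmic}
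\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:noise}--\ref{ass:rkhs} hold, and let $\epsilon\in(0,M_r]$ and $\kappa>0$. Run \algo{} with the sets \eqref{eq:gpsets} and the threshold $\eta$ given by
\begin{equation}\label{eq:eta}
\frac1{\eta^2}=\max\Big\{\frac{4M_r^2}{\epsilon^2},\ \frac{12\,dM_c}{\kappa^2}\Big\}.
\end{equation}
With probability at least $1-\delta$, every deployed policy is safe. On the same event, if $n^*\ge1$ is an integer with
\begin{equation}\label{eq:new}
n^*\ge\Lambda_{n^*}/\eta^2,
\end{equation}
then the expansion stage lasts fewer than $n^*$ episodes, the final certified set contains $\reach$, and
\[
\sup_{\pi\in\reach}J_r(\pi)-J_r(\hat\pi)\le\epsilon .
\]
The last bound holds simultaneously for all reward functions with values in $[0,R_{\max}]$.
\end{theorem}

To compare with \eqref{eq:old}, set $\kappa=\epsilon$ and $\gamma=\gamma_{nT}$, and treat $B,\sigma,\delta,R_{\max},C_{\max}$ and the bound on $k$ as constants.\footnote{\citet{as2025} index the information gain by episodes. If their $\gamma_n$ is read as the gain of $n$ transitions, then $\gamma_{nT}\le T\gamma_n$ shows that our bound is still smaller.}
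\begin{center}
\begin{tabular}{lll}
\toprule
 & Comparator & Episodes\\
\midrule
\act{} & $\cR_H^\epsilon$ & $(H+1)\,T^6d_s^3\gamma^3/\epsilon^2$\\
\algo{} & a superset of $\bigcup_H\cR_H^\epsilon$ & $T^2\gamma(\gamma+d_s)/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{center}

The proof, in Appendix~\ref{app:main}, rests on two facts. The squared widths of any $N$ deployed policies sum to at most $\Lambda_N$, so the expansion stage ends. At that point every certified policy has small width, so every policy it vouches for is certified too. The argument also gives the following two results.

\begin{corollary}[Global optimality]\label{cor:global}
In Theorem~\ref{thm:main}, suppose that $\Pi$ is closed under mixing and that some seed policy has cost at most $d-\zeta$, with $\zeta>0$. If $\kappa=\zeta\epsilon/(2M_r)$, then $\hat\pi$ is $2\epsilon$-optimal among all safe policies in $\Pi$.
\end{corollary}

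\begin{corollary}[Regret]\label{cor:regret}
Let Assumptions~\ref{ass:noise}--\ref{ass:rkhs} hold, let $d>0$ and fix $N$. Run the expansion stage with $\eta=\kappa/\sqrt{12dM_c}$. Afterwards keep updating the sets, and let $\pi_n\in\cC_{n-1}$ maximize $\sup_{f\in\cM_{n-1}}J_r(\pi,f)$ to within $M_r/N$. With probability at least $1-\delta$, all episodes are safe and
\[
\sum_{n=1}^N\Big(\sup_{\pi\in\reach}J_r(\pi)-J_r(\pi_n)\Big)\le M_r\Big(\sqrt{N\Lambda_N}+\frac{12\,dM_c\Lambda_N}{\kappa^2}+1\Big).
\]
\end{corollary}

\subsection{Local Model Sets for Mat\'ern Kernels}\label{sec:local}
Let $\cA=[0,1]^{d_a}$ and $p=d_s+d_a$. Let $k$ be the Mat\'ern kernel on $\R^p$ with smoothness $\nu>0$ and $k(z,z)=1$. Even on a bounded domain, $\gamma_n$ grows like $n^{p/(2\nu+p)}$ up to logarithms. With the standard $\beta_n$, condition \eqref{eq:old} therefore requires $\nu>p$, and it then gives $\epsilon^{-2-3p/(\nu-p)}$ episodes. We do better by changing only the model sets.

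\paragraph{Cells}
Fix a number $N$ of episodes and put
\[
\lambda_0=\big\lceil N^{\frac1{2\nu+d_a}}\big\rceil^{-1},\qquad
\lambda_1=\big\lceil (NT)^{\frac1{2\nu+d_s+p}}\big\rceil^{-1},\qquad
\rho=\big\lceil B+\sigma\sqrt{2\log(2d_sNT)}\big\rceil .
\]
Let $\cP_0$ be a grid of $\lambda_0^{-d_a}$ cubes in $\R^p$, of side $\lambda_0$, that covers $\{s_0\}\times\cA$. Let $\cP_1$ be the grid of cubes of side $\lambda_1$ that tiles $[-\rho,\rho]^{d_s}\times\cA$. Write $\cP$ for the disjoint union of the two families. A transition at step $0$ is assigned to the cube of $\cP_0$ containing its input. A later transition is assigned to the cube of $\cP_1$ containing its input, if there is one. Ties are broken by a fixed rule.

Let $\phi$ list the $n_\phi$ monomials of degree at most $\nu+p/2$ on $[0,1]^p$, divided by $\sqrt{n_\phi}$. Let $\phi_Q$ be its affine transport to the cube $Q$, so that $\|\phi_Q\|\le1$ on $Q$.

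\paragraph{Layered subsamples}
For each $Q\in\cP$ and each level $j=0,\dots,j_{\max}=\lceil\log_2(NT)\rceil$, keep a set $I_{Q,j}$ of transitions $(z_i,y_i)$, initially empty, where $y_i$ is the next state. Put
\[
V_{Q,j}=I+\sum_{i\in I_{Q,j}}\phi_Q(z_i)\phi_Q(z_i)^\top .
\]
Transitions are processed one at a time in the order observed. A transition with input $z$ that is assigned to $Q$ joins every $I_{Q,j}$ for which currently
\begin{equation}\label{eq:admit}
\|\phi_Q(z)\|^2_{V_{Q,j}^{-1}}>2^{-j-1}.
\end{equation}
Keeping only informative transitions stops the approximation error from accumulating.

Let $\bar L=n_\phi\log(1+NT)$ and $\bar\alpha^2=\bar L+2\log\big(2d_s(j_{\max}+1)|\cP|/\delta\big)$. Set $\cM_0=\cF$. For $n\le N$, let $\cM_n$ consist of those $f\in\cM_{n-1}$ for which, after episode $n$,
\begin{equation}\label{eq:localsets}
\Big\|\sum_{i\in I_{Q,j}}\phi_Q(z_i)\big(y_{i,l}-f_l(z_i)\big)\Big\|_{V_{Q,j}^{-1}}\le\sigma\bar\alpha\qquad\text{for all }Q,\ j\text{ and }l\le d_s.
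\end{equation}

\begin{theorem}\label{thm:matern}
Let Assumptions~\ref{ass:noise}--\ref{ass:rkhs} hold for this kernel. There is a constant $C$, depending only on $\nu,d_s,d_a,B,\sigma$ and the lengthscale, for which the following holds. Define
\[
\Lambda_N^{\mathrm{loc}}=C\log^{3+d_s/2}(2NT/\delta)\Big[N^{\frac{d_a}{2\nu+d_a}}+(NT)^{\frac{p}{2\nu+d_s+p}}\Big].
\]
With $\eta$ as in \eqref{eq:eta}, let $N$ be the least positive integer with $N\ge\Lambda_N^{\mathrm{loc}}/\eta^2$. Then \algo{} with the sets \eqref{eq:localsets} satisfies all conclusions of Theorem~\ref{thm:main} with
\[
n^*=N=\widetilde O\Big(\eta^{-2-\frac{d_a}{\nu}}+T^{\frac{p}{2\nu+d_s}}\,\eta^{-2-\frac{2p}{2\nu+d_s}}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:local}. For example, take $d_s=2$, $d_a=1$ and $\nu=5/2$. Then \eqref{eq:old} gives no guarantee for small $\epsilon$, while Theorem~\ref{thm:matern} gives $\widetilde O(\epsilon^{-20/7})$ episodes.

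\section{Lower Bounds}
An algorithm \emph{solves} a problem in $n$ episodes if, for every $f^*\in\cF$, with probability at least $5/6$ it returns after $n$ episodes a safe $\hat\pi\in\Pi$ that is $\epsilon$-optimal relative to $\bigcup_H\cR_H^\kappa$. While learning it may take any actions, including unsafe ones. The proofs are in Appendix~\ref{app:lower}.

\subsection{Can the General Bound Be Improved?}
\begin{theorem}\label{thm:lower}
Let $m,d_s\ge1$, $T\ge6$, $0<\epsilon\le M_r/64$, $0<d\le M_c/16$ and $0<\kappa\le d/64$. There is a problem satisfying Assumptions~\ref{ass:noise}--\ref{ass:lip}, with $\sigma=1$, continuous policies, a kernel of rank $m+1$ bounded by $2$, and $B^2=O\big(\log\frac{TM_rM_c}{\epsilon\kappa}\big)$, that cannot be solved in $n$ episodes unless
\[
n\ge2^{-20}\,m^2\Big(\frac{M_r^2}{\epsilon^2}+\frac{dM_c}{\kappa^2}\Big).
\]
\end{theorem}

For such a kernel $\gamma_{nT}\le\frac{m+1}2\log(1+2nT)$. Hence, when $d_s\le m$, Theorem~\ref{thm:main} is optimal up to logarithmic factors jointly in the rank, the horizon, the budget, the margin and the accuracy.

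\subsection{Can the Mat\'ern Exponent Be Improved?}
\begin{theorem}\label{thm:matern-lower}
In the setting of Section~\ref{sec:local}, fix $T\ge3$ and $B,\sigma,R_{\max}>0$. Let $\cF$ be the whole RKHS ball, $s_0=0$ and $c\equiv0$, and let $\cS_0=\Pi$ consist of all continuous deterministic policies. There are a reward function and a constant $c_*>0$ such that, for all small $\epsilon$, the problem cannot be solved in fewer than
\[
c_*\,\epsilon^{-2-\max\left\{\frac{d_a}\nu,\ \frac{2p}{2\nu+d_s}\right\}}
\]
episodes. If $\nu\ge1$, this remains true when $\cF$ is restricted to $L_f$-Lipschitz functions, for any fixed $L_f>0$.
\end{theorem}

\section{Conclusions}
Safe exploration with RKHS dynamics needs a number of episodes that is quadratic in the horizon and in the information gain, and independent of the number of safe set expansions. This is optimal in the worst case, and for Mat\'ern kernels local model sets attain the optimal exponent. Our results are statistical. Like the idealized version of \act{}, \algo{} optimizes over sets of models and policies, and we claim no efficient implementation. We also leave open the optimal dependence on $d_s$ when it exceeds the rank of the kernel, and on $T$ for Mat\'ern kernels.

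\appendix
\section{Proofs for General Kernels}\label{app:main}
We write $\E_{n-1}$ for expectation given the first $n-1$ episodes and the choice of $\pi_n$. We begin with standard tools. For probability measures $P,Q$ we have $\TV(P,Q)\le h(P,Q)\le\sqrt{\KL(P\|Q)}$. For $0\le G\le M$,
\begin{equation}\label{eq:hell}
|\E_PG-\E_QG|\le M\,h(P,Q),\qquad \sqrt{\E_PG}\le\sqrt{\E_QG}+\sqrt M\,h(P,Q).
\end{equation}
The first bound follows from $\TV\le h$. The second is the triangle inequality in $L^2$ for $\sqrt{G\,dP}$ and $\sqrt{G\,dQ}$.

\begin{lemma}[\citealp{abbasi2012,whitehouse2023}]\label{lem:selfnorm}
Let $(x_i)$ be a bounded predictable sequence in a separable Hilbert space. Let $(\xi_i)$ be adapted, with $\xi_i\sim\mathcal N(0,\sigma^2)$ given the past. Fix $\lambda>0$ and put $V_m=\lambda I+\sum_{i\le m}x_ix_i^\top$. With probability at least $1-\delta'$, for all $m$,
\[
\Big\|\sum_{i\le m}\xi_ix_i\Big\|_{V_m^{-1}}^2\le\sigma^2\big(\log\det(V_m/\lambda)+2\log(1/\delta')\big).
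\]
\end{lemma}

\begin{lemma}\label{lem:chernoff}
Let $Y_n\in[0,1]$ be determined by the first $n$ episodes. With probability at least $1-\delta/2$, for all $N$,
\[
\sum_{n\le N}\E_{n-1}Y_n\le2\sum_{n\le N}Y_n+2\log(2/\delta).
\]
\end{lemma}
\begin{proof}
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E_{n-1}e^{-Y_n}\le\exp(-\frac12\E_{n-1}Y_n)$. Thus $\exp\sum_{n\le N}(\frac12\E_{n-1}Y_n-Y_n)$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality.
\end{proof}

\begin{lemma}[Distance between trajectory laws]\label{lem:chain}
Let $f\in\cF$ and $X=\sigma^{-2}\sum_{t<T}\|f(z_t)-f^*(z_t)\|^2$. For every policy $\pi$,
\[
h^2(P_f^\pi,P_{f^*}^\pi)\le\E_{f^*}^\pi\min\{4,X\}.
\]
\end{lemma}
\begin{proof}
All expectations are under $P_{f^*}^\pi$. Let $Z=\sigma^{-2}\sum_{t<T}\langle f(z_t)-f^*(z_t),w_t\rangle$. The likelihood ratio of $P_f^\pi$ to $P_{f^*}^\pi$ is $e^{Z-X/2}$, so $\E e^{Z/2-X/4}=1-h^2/2$. Integrating out $w_{T-1},\dots,w_0$ in turn gives $\E e^{-Z/2-X/8}=1$. By Cauchy--Schwarz,
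\[
\big(\E e^{-3X/16}\big)^2\le\E e^{Z/2-X/4}\cdot\E e^{-Z/2-X/8}=1-h^2/2 .
\]
Since $1-y^2\le2(1-y)$, we get $h^2\le4\E(1-e^{-3X/16})\le\E\min\{4,X\}$.
\end{proof}

\begin{lemma}[Sum of squared widths]\label{lem:widths}
Use the sets \eqref{eq:gpsets} and any adaptive choice of policies. With probability at least $1-\delta$, for all $N$,
\[
f^*\in\cM_N\qquad\text{and}\qquad\sum_{n=1}^NW_{n-1}(\pi_n)^2\le\Lambda_N .
\]
\end{lemma}
\begin{proof}
\emph{Calibration.} Let $x(z)=k(z,\cdot)$ and $V_n=\sigma^2I+\sum_ix(z_i)x(z_i)^\top$, where $i$ runs over the transitions of the first $n$ episodes. Then $\sigma_n(z)=\sigma\|x(z)\|_{V_n^{-1}}$ and $\log\det(V_n/\sigma^2)\le2\gamma_{nT}$.

For a unit vector $u\in\R^{d_s}$, the function $g=u^\top f^*$ has $\|g\|_k\le\sqrt{d_s}B$, and
\[
u^\top\mu_n-g=V_n^{-1}\Big(\sum_i(u^\top w_i)\,x(z_i)-\sigma^2g\Big).
\]
Apply Lemma~\ref{lem:selfnorm} with $\delta'=\delta/(2\cdot5^{d_s})$, and note that $\|\sigma^2g\|_{V_n^{-1}}\le\sigma\|g\|_k$. This gives $|u^\top(\mu_n-f^*)(z)|\le\frac12\alpha_n\sigma_n(z)$ for all $n$ and $z$.

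The unit sphere has a $\frac12$-net of at most $5^{d_s}$ points, and $\|y\|\le2\max_u|u^\top y|$ with $u$ ranging over that net. By a union bound, $f^*\in\cM_n$ for all $n$ with probability at least $1-\delta/2$.

\emph{Widths.} On this event, every $f\in\cM_{n-1}$ satisfies $\|f-f^*\|\le2\alpha_{n-1}\sigma_{n-1}$ pointwise. For $n=1$ this follows from the norm bound. Let
\[
X_n=\sigma^{-2}\sum_{t<T}\sigma_{n-1}^2(z_{n,t}),\qquad Y_n=\min\{1,X_n\}.
\]
Since $\alpha_{n-1}\ge1$, Lemma~\ref{lem:chain} gives $h^2(P_f^{\pi_n},P_{f^*}^{\pi_n})\le4\alpha_{n-1}^2\E_{n-1}Y_n$. By the triangle inequality, $W_{n-1}(\pi_n)^2\le16\alpha_N^2\E_{n-1}Y_n$ for $n\le N$.

The operator $A=V_{n-1}^{-1/2}(V_n-V_{n-1})V_{n-1}^{-1/2}$ is positive semidefinite, of finite rank, and has trace $X_n$. So episode $n$ increases $\log\det(V_n/\sigma^2)$ by
\[
\log\det(I+A)\ge\log(1+X_n)\ge Y_n\log2 .
\]
Hence $\sum_{n\le N}Y_n\le2\gamma_{NT}/\log2\le3\gamma_{NT}$. Lemma~\ref{lem:chernoff} completes the proof.
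\end{proof}

Next we relate our reachable set to that of \citet{as2025}. The random variable inside $D$ can be of order $TM_c$, so using it as $G$ would cost a factor of $T$. A stopped coupling reduces the range to $3M_c$.

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
(a) It suffices to show that $\pi'$ vouches for $\pi$ whenever $J_c(\pi')+D(\pi,\pi')\le d-\kappa$. Along a sequence of states define
\[
u_t=\min\Big\{\frac{L_f\|\pi(s_t)-\pi'(s_t)\|}\sigma,1\Big\},\quad U=\sum_{t<T}u_t,\quad G=\sum_{t<T}c(s_t,\pi(s_t))+M_c\min\{U,2\}.
\]
Then $0\le G\le3M_c$. Since $c$ is bounded and Lipschitz, $\E_{f^*}^{\pi'}G\le J_c(\pi')+D(\pi,\pi')\le d-\kappa$.

Fix $f\in\cF$, and let $P$ and $P'$ be the laws of the state sequence under $(\pi,f)$ and $(\pi',f)$. Then
\[
J_c(\pi,f)\le\E_{P'}\sum_{t<T}c(s_t,\pi(s_t))+M_c\TV(P,P').
\]
It remains to prove $\TV(P,P')\le\E_{P'}\min\{U,2\}$.

On the chain with law $P'$, let $t^\circ$ be the first $t<T$ at which $u_t=1$ or $u_0+\dots+u_t\ge2$. Put $t^\circ=T$ if there is no such $t$. The event $\{t<t^\circ\}$ depends only on $s_0,\dots,s_t$. Couple the two chains, using a maximal coupling of the next states as long as they agree.

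Suppose they agree up to time $t$ and $t<t^\circ$. Then $u_t<1$, so the means of the two next states differ by at most $\sigma u_t$. By Pinsker's inequality, the chains separate at the next step with probability at most $u_t/2$. Therefore
\[
\TV(P,P')\le\E_{P'}\Big[\mathbf 1\{t^\circ<T\}+\frac12\sum_{t<t^\circ}u_t\Big].
\]
The bracket is at most $2$, because $\sum_{t<t^\circ}u_t<2$. It is also at most $U$. This is immediate if $t^\circ=T$ or $u_{t^\circ}=1$, and in the remaining case $U\ge2$.

(b) The map $J_c$ is $\varrho$-continuous and the path is compact. So there is $x>0$ with $J_c\le d-\kappa-x$ along the path. By uniform continuity, any point of the path is reached from its start in finitely many steps of $\varrho$-length at most $x$. For a step from $\pi'$ to $\pi$, take $G=\sum_tc(z_t)+\varrho(\pi,\pi')\in[0,2M_c]$.
\end{proof}

For the next lemma, we regard the model sets as being updated through episode $N$, even if the algorithm has stopped using them.

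\begin{lemma}[From widths to optimality]\label{lem:reduction}
Run \algo{} with any nested sets $\cM_n\subseteq\cF$ and with $\eta$ as in \eqref{eq:eta}. Suppose that $f^*\in\cM_N$ and $\sum_{n\le N}W_{n-1}(\pi_n)^2\le N\eta^2$. Then the expansion stage ends after some $n<N$ episodes, all deployed policies are safe, $\reach\subseteq\cC_n$, and $\hat\pi$ is $\epsilon$-optimal in $\cC_n$ for every reward function.
\end{lemma}
\begin{proof}
Each expansion episode contributes more than $\eta^2$ to the sum, so the stage ends at some $n<N$. For $i\le n$ we have $f^*\in\cM_i$, so every policy in $\cC_i$ is safe. This covers all deployed policies. By the stopping rule,
\begin{equation}\label{eq:stop}
h(P_f^\pi,P_{f^*}^\pi)\le\eta\qquad\text{for all }\pi\in\cC_n,\ f\in\cM_n .
\end{equation}

Let $\pi'\in\cC_n$ vouch for $\pi$ through $G$. In particular $d\ge\kappa$. For $f\in\cM_n$, the bounds \eqref{eq:hell} and \eqref{eq:stop} and the inequality $\eta\le\kappa/\sqrt{12dM_c}$ give
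\[
\sqrt{J_c(\pi,f)}\le\sqrt{\E_f^{\pi'}G}\le\sqrt{d-\kappa}+\sqrt{3M_c}\,\eta\le\sqrt{d-\kappa}+\frac\kappa{2\sqrt d}\le\sqrt d .
\]
Thus $\pi\in\cC_n$. Since $\cS_0\subseteq\cC_n$, induction along the sequences of Definition~\ref{def:reach} gives $\reach\subseteq\cC_n$.

Finally, for any $\pi\in\cC_n$, \eqref{eq:hell} and \eqref{eq:stop} give
\[
J_r(\hat\pi)\ge\inf_{f\in\cM_n}J_r(\hat\pi,f)\ge\inf_{f\in\cM_n}J_r(\pi,f)-\frac\epsilon2\ge J_r(\pi)-M_r\eta-\frac\epsilon2\ge J_r(\pi)-\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:widths}, $f^*$ lies in every $\cM_n$, so every $\cC_n$ contains only safe policies. If \eqref{eq:new} holds, Lemma~\ref{lem:reduction} applies with $N=n^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Let $\pi$ be safe. Mix it with the given seed policy, putting weight $x\in[0,1-\epsilon/M_r]$ on $\pi$. This path is $M_c$-Lipschitz in $x$ for $\varrho$, and its cost is at most $d-\zeta\epsilon/M_r<d-\kappa$. By Lemma~\ref{lem:reach}(b), its endpoint lies in $\reach$. The reward of the endpoint is at least $J_r(\pi)-\epsilon$.
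\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Work on the event of Lemma~\ref{lem:widths}, on which all certified policies are safe. At most $\Lambda_N/\eta^2$ of the first $N$ episodes belong to the expansion stage, and each has regret at most $M_r$.

The proof that $\reach\subseteq\cC_n$ at the end of that stage used only \eqref{eq:stop} and $\eta\le\kappa/\sqrt{12dM_c}$. The sets $\cC_n$ increase, so the inclusion persists. By optimism and \eqref{eq:hell}, a later episode $n$ has regret at most $M_rW_{n-1}(\pi_n)+M_r/N$. By Cauchy--Schwarz, $\sum_{n\le N}W_{n-1}(\pi_n)\le\sqrt{N\Lambda_N}$.
\end{proof}

\section{Proofs for Mat\'ern Kernels}\label{app:local}
In this section $C$ denotes constants that depend only on $\nu,d_s,d_a,B,\sigma$ and the lengthscale. Put $\tau=\nu+p/2$. We use two classical facts.

First, the RKHS of $k$ on $\R^p$ is the Sobolev space $H^\tau(\R^p)$, with an equivalent norm \citep[Chapter~10]{wendland2004}. On a subset of $\R^p$, the RKHS consists of the restrictions, and each has an extension of the same norm.

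Second, on the unit cube every $g\in H^\tau$ is within $C|g|_{H^\tau}$, in the supremum norm, of a polynomial of degree at most $\tau$. Here $|\cdot|_{H^\tau}$ is the top-order seminorm, of Slobodeckij type if $\tau$ is not an integer. This is the Bramble--Hilbert lemma in the form of \citet{dupont1980}, combined with the Sobolev embedding.

\begin{lemma}[Local approximation]\label{lem:poly}
For each $f\in\cF$ there are numbers $b_Q\ge0$ and vectors $\theta_{Q,l}$ with $\|\theta_{Q,l}\|\le C$ such that
\[
|f_l-f_l^*-\langle\theta_{Q,l},\phi_Q\rangle|\le b_Q\ \text{ on }Q\quad(Q\in\cP,\ l\le d_s),\qquad
\sum_{Q\in\cP_i}b_Q^2\le C\lambda_i^{2\nu}\quad(i=0,1).
\]
\end{lemma}
\begin{proof}
Extend $g=f_l-f_l^*$ to $\R^p$ with $\|g\|_{H^\tau}\le C$. Rescaling the second fact to a cube $Q$ of side $\lambda_i$ gives a polynomial with error at most $C\lambda_i^{\tau-p/2}|g|_{H^\tau(Q)}$, and $\tau-p/2=\nu$. Over cubes with disjoint interiors, the squared seminorms sum to at most $C\|g\|_{H^\tau}^2$. Let $b_Q$ be the largest error over $l$. Each polynomial is bounded by $2B+b_Q\le C$ on its cube. So its coefficients are bounded, by the equivalence of norms in dimension $n_\phi$.
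\end{proof}

\begin{lemma}[Sum of squared widths, local sets]\label{lem:local}
Fix $N$. Use the sets \eqref{eq:localsets} and any adaptive choice of policies. With probability at least $1-\delta$,
\[
f^*\in\cM_N\qquad\text{and}\qquad\sum_{n=1}^NW_{n-1}(\pi_n)^2\le\Lambda_N^{\mathrm{loc}} .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: calibration.} Whether a transition joins $I_{Q,j}$ depends only on its input and on the past. So Lemma~\ref{lem:selfnorm} applies with $\lambda=1$, taking $x_i=\phi_Q(z_i)$ for transitions that join and $x_i=0$ otherwise. A union bound over $(Q,j,l)$ gives $f^*\in\cM_N$ with probability at least $1-\delta/2$. We work on this event.

\emph{Step 2: the subsamples are small.} We always have $\log\det V_{Q,j}\le\bar L$. By \eqref{eq:admit}, a transition that joins $I_{Q,j}$ increases $\log\det V_{Q,j}$ by at least $\log(1+2^{-j-1})\ge2^{-j-2}$. Hence
\begin{equation}\label{eq:size}
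|I_{Q,j}|\le2^{j+2}\bar L .
\end{equation}

\emph{Step 3: a pointwise bound.} Fix $n\le N$, and take all subsamples and matrices as they are at the start of episode $n$. For an input $z\in Q$, let $u_{n,Q}(z)=2^{-j}$, where $j\le j_{\max}$ is the largest level with $\|\phi_Q(z)\|^2_{V_{Q,j}^{-1}}\le2^{-j}$. Level $0$ always qualifies.

Take this level $j$, a model $f\in\cM_{n-1}$ and a coordinate $l$. Abbreviate $V=V_{Q,j}$ and $g=f_l-f_l^*$. By Lemma~\ref{lem:poly}, $g=\langle\theta,\phi_Q\rangle+e$ on $Q$, with $|e|\le b_Q$. Then
\[
V\theta=\theta+\sum_{i\in I_{Q,j}}\phi_Q(z_i)g(z_i)-\sum_{i\in I_{Q,j}}\phi_Q(z_i)e(z_i).
\]
We bound the three terms in the norm $\|\cdot\|_{V^{-1}}$. The first is at most $C$. The second is at most $2\sigma\bar\alpha$, because both $f$ and $f^*$ satisfy \eqref{eq:localsets}. The third is at most $\sqrt{|I_{Q,j}|}\,b_Q$, because $A(I+A^\top A)^{-1}A^\top\preceq I$ for every matrix $A$. With \eqref{eq:size},
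\[
|g(z)|\le\|\phi_Q(z)\|_{V^{-1}}\|V\theta\|_{V^{-1}}+b_Q\le2^{-j/2}(C+2\sigma\bar\alpha)+\big(2\sqrt{\bar L}+1\big)b_Q .
\]
Since $\bar\alpha^2\ge\max\{1,\bar L\}$, it follows that
\begin{equation}\label{eq:pointwise}
\sigma^{-2}\|f(z)-f^*(z)\|^2\le C\bar\alpha^2\big(u_{n,Q}(z)+b_Q^2\big).
\end{equation}

\emph{Step 4: a bound on the width.} Let $u_{n,t}=u_{n,Q}(z_{n,t})$ if step $t$ of episode $n$ is assigned to $Q$, and $u_{n,t}=0$ if it is unassigned. Put $Y_n=\min\{1,\sum_tu_{n,t}\}$.

We have $|f_l^*|\le B$. By the Gaussian tail bound and the choice of $\rho$, the episode has an unassigned step with conditional probability at most $1/N$.

At step $0$, the assigned cube has $b_Q^2\le C\lambda_0^{2\nu}$. At a step $t\ge1$, the state has density at most $\sigma^{-d_s}$ under any policy. So each $Q\in\cP_1$ is visited at that step with probability at most $(\lambda_1/\sigma)^{d_s}$. By Lemma~\ref{lem:poly}, the step contributes at most $C\lambda_1^{2\nu+d_s}$ to the expected sum of the $b_Q^2$.

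These bounds are uniform over $f\in\cM_{n-1}$. Lemma~\ref{lem:chain}, \eqref{eq:pointwise} and the triangle inequality give
\begin{equation}\label{eq:localwidth}
W_{n-1}(\pi_n)^2\le\frac{16}N+C\bar\alpha^2\big(\E_{n-1}Y_n+\lambda_0^{2\nu}+T\lambda_1^{2\nu+d_s}\big).
\end{equation}

\emph{Step 5: a potential.} Let $\Xi_n$ be the increase of $\sum_{Q,j}\log\det V_{Q,j}$ during episode $n$. We claim that
\[
Y_n\le8\,\Xi_n+T2^{-j_{\max}} .
\]
This is clear if $\Xi_n>\log2$. Otherwise no determinant more than doubles during the episode. The matrices only increase, so each stays below twice its initial value in the semidefinite order.

Consider then a step assigned to $Q$ with $u_{n,t}=2^{-j}$ and $j<j_{\max}$. At the start of the episode, $\|\phi_Q(z_{n,t})\|^2_{V_{Q,j+1}^{-1}}>2^{-j-1}$. When the transition is processed, this quantity still exceeds $2^{-j-2}$. So the transition joins $I_{Q,j+1}$, and by Step~2 it contributes at least $2^{-j-3}=u_{n,t}/8$ to $\Xi_n$. Every other step has $u_{n,t}\le2^{-j_{\max}}$. This proves the claim, and hence
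\[
\sum_{n\le N}Y_n\le8|\cP|(j_{\max}+1)\bar L+1 .
\]

\emph{Step 6: summation.} Let $\ell=\log(2NT/\delta)$, and let $S$ be the square bracket in the definition of $\Lambda_N^{\mathrm{loc}}$. Our parameters satisfy
\[
\bar\alpha^2,\ \bar L,\ j_{\max}+1\le C\ell,\qquad |\cP|\le C\ell^{d_s/2}S,\qquad N\lambda_0^{2\nu}+NT\lambda_1^{2\nu+d_s}\le S .
\]
Summing \eqref{eq:localwidth} over $n$ and applying Lemma~\ref{lem:chernoff} gives the bound $C\ell^{3+d_s/2}S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
Combine Lemmas~\ref{lem:local} and~\ref{lem:reduction}. Both powers of $N$ in $\Lambda_N^{\mathrm{loc}}$ are less than one, so $N$ is finite. Solving $N\eta^2\ge N^{d_a/(2\nu+d_a)}$ and $N\eta^2\ge(NT)^{p/(2\nu+d_s+p)}$ gives the two terms of the stated bound, up to logarithmic factors.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
Let $\Phi$ be the standard normal distribution function. Let $P$ and $P'$ be the laws of the whole interaction of one algorithm, including its output, with dynamics $f$ and $f'$. The chain rule gives
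\begin{equation}\label{eq:kl}
\KL(P\|P')=\frac1{2\sigma^2}\,\E_P\sum_{i,t}\|f(z_{i,t})-f'(z_{i,t})\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We embed the usual hypercube of linear bandits \citep[see, e.g.,][]{shamir2015} in a system where one transition, reached with probability $q$, decides the rest of the episode. We take $d_s=1$. Further coordinates can be added with zero drift.

\emph{The system.} Let $q,\Delta\in(0,\frac12]$, to be chosen below. Put $\xi=q\Delta/(200T^2)$ and $L=1+\sqrt{2\log(2/\xi)}$. Define $b\in[0,L)$ by $\Phi(-b)=q$. Define Lipschitz functions $f_0,g,\chi$ on $\R$ by the following table, with linear interpolation in the gaps.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$s$ & $(-\infty,-2L]$ & $[-L,b-\xi]$ & $[b,L]$ & $[2L,3L-\xi]$ & $[3L,7L]$ & $[8L,\infty)$\\
\midrule
$f_0$ & $0$ & $6L$ & $3L$ & $9L$ & $6L$ & $9L$\\
$g$ & $0$ & $0$ & $1$ & $0$ & $0$ & $0$\\
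$\chi$ & $0$ & $0$ & $0$ & $0$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
An action is a pair $(u,v)$, with $u$ in the unit ball of $\R^m$ and $v\in[0,1]$. The class $\Pi$ consists of the constant policies, and $s_0=-2L$. The class $\cF$ consists of
\[
f_\theta(s,u,v)=f_0(s)+g(s)\langle\theta,u\rangle,\qquad\theta\in\{\pm\Delta/\sqrt m\}^m .
\]
These functions have a common Lipschitz constant. The kernel $f_0(s)f_0(s')/(9L)^2+g(s)g(s')\langle u,u'\rangle$ has rank $m+1$ and is bounded by $2$. For this kernel, $\|f_\theta\|_k^2\le81L^2+1=:B^2$.

Call an episode \emph{regular} if $|w_t|\le L-1$ for all $t$, $s_1\notin(b-\xi,b)$ and $s_2\notin(3L-\xi,3L)$. Whatever actions are taken, an episode is irregular with probability at most $(T+1)\xi\le q\Delta/(100T)$.

In a regular episode, $s_1=w_0$. If $w_0<b$, the state stays in $[5L,7L]$ from time $2$ on. If $w_0\ge b$, then $s_2=3L+\langle\theta,u\rangle+w_1\in[2L,4L]$, where $u$ is the action at time $1$. From time $3$ on, the state then stays in $[8L,10L]$ if $s_2<3L$, and in $[5L,7L]$ otherwise. So under any actions,
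\begin{equation}\label{eq:gate}
\E\sum_{t<T}g(s_t)^2\le q+q\Delta/100\le2q .
\end{equation}
Under a constant policy, $\E\sum_{t<T}\chi(s_t)$ is a function $F(x)$ of $x=\langle\theta,u\rangle\in[-\Delta,\Delta]$, and
\begin{equation}\label{eq:F}
|F(x)-(T-3)\,q\,\Phi(-x)|\le q\Delta/100 .
\end{equation}
The normal density exceeds $\frac13$ on $[-\frac12,\frac12]$, so
\begin{equation}\label{eq:gap}
\Phi(-x)-\Phi(-\Delta)\ge\Delta/6\qquad\text{for }x\le\Delta/2 .
\end{equation}

\emph{Finding a good direction is slow.} Suppose that an algorithm outputs $(\hat u,\hat v)$ after $n$ episodes, and that for every $\theta$ we have $\langle\theta,\hat u\rangle>\Delta/2$ with probability at least $5/6$. Then $\E_\theta\langle\theta,\hat u\rangle\ge\frac56\cdot\frac\Delta2-\frac\Delta6=\frac\Delta4$.

Let $\theta^i$ be $\theta$ with its $i$th sign flipped, and let $h_{\theta,i}$ be the Hellinger distance between the laws of the interaction under $\theta$ and $\theta^i$. By \eqref{eq:kl} and \eqref{eq:gate}, $\sum_ih_{\theta,i}^2\le4\Delta^2qn/m$. By Cauchy--Schwarz,
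\[
|\E_\theta\hat u_i-\E_{\theta^i}\hat u_i|\le h_{\theta,i}\big(2\E_\theta\hat u_i^2+2\E_{\theta^i}\hat u_i^2\big)^{1/2}.
\]
Average over $\theta$, apply Cauchy--Schwarz over $(\theta,i)$, and use $\|\hat u\|\le1$. This gives
\[
\frac\Delta4\le\frac\Delta{2\sqrt m}\avg_\theta\sum_i\operatorname{sign}(\theta_i)\big(\E_\theta\hat u_i-\E_{\theta^i}\hat u_i\big)\le\frac{2\Delta^2\sqrt{qn}}m .
\]
Therefore
\begin{equation}\label{eq:assouad}
n\ge\frac{m^2}{64\,q\Delta^2}.
\end{equation}

\emph{The reward term.} Take $q=\frac12$, $\Delta=32\epsilon/M_r$, $c\equiv0$, $\cS_0=\Pi$ and $r=R_{\max}(1-\chi(s))$. Compare a policy with $\langle\theta,u\rangle\le\Delta/2$ to one with $u=\theta/\Delta$. By \eqref{eq:F}, \eqref{eq:gap} and $T-3\ge T/2$, it loses at least
\[
R_{\max}\,q\Delta\Big(\frac T{12}-\frac1{50}\Big)>\frac{M_r\,q\Delta}{16}=\epsilon .
\]
So an algorithm that solves this problem obeys \eqref{eq:assouad}, which reads $n\ge2^{-15}m^2M_r^2/\epsilon^2$.

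\emph{The safety term.} Take $\Delta=32\kappa/d$ and
\[
c=C_{\max}\min\{2v,1\}\,\chi(s),\qquad r=R_{\max}\max\{2v-1,0\},\qquad\cS_0=\{(0,0)\}.
\]
Define $q$ by $C_{\max}(T-3)\,q\,\Phi(-\Delta)=d-3\kappa$. Since $0.308\le\Phi(-\Delta)\le\frac12$, we have $d\le C_{\max}(T-3)q\le3.25d$. Hence $d/M_c\le q\le6.5d/M_c\le\frac12$ and $C_{\max}q\Delta/100\le\kappa$. By \eqref{eq:F} and \eqref{eq:gap},
\[
C_{\max}F(\Delta)\le d-2\kappa,\qquad C_{\max}F(x)\ge d-4\kappa+\frac{d\Delta}6>d\quad\text{for }x\le\Delta/2 .
\]
Consider the polygonal path from $(0,0)$ through $(\theta/\Delta,0)$ to $(\theta/\Delta,1)$. Its cost is at most $d-2\kappa$ throughout. For constant policies, $D$ is at most a constant times the distance between the actions. So the path splits into finitely many steps with $D\le\kappa$, and its endpoint lies in some $\cR_H^\kappa$.

That endpoint has reward $M_r$, so an $\epsilon$-optimal output has $\hat v>\frac12$. Its cost is then $C_{\max}F(\langle\theta,\hat u\rangle)$, and safety forces $\langle\theta,\hat u\rangle>\Delta/2$. Now \eqref{eq:assouad} gives $n\ge2^{-19}m^2dM_c/\kappa^2$.

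Choose the first problem if $M_r^2/\epsilon^2\ge dM_c/\kappa^2$, and the second otherwise. We have $q\Delta=16\epsilon/M_r$ in the first and $q\Delta\ge32\kappa/M_c$ in the second, which gives the stated bound on $B^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matern-lower}]
We hide smooth bumps in the drift, following the constructions of \citet{scarlett2017} for bandits and of \citet{hu2026rl} for transition densities. Constants may depend on all fixed parameters, including $T$, but not on $\epsilon$ or $n$. Let $r(s,a)=R_{\max}\Phi(s^{(1)})$, where $s^{(1)}$ is the first coordinate of $s$.

\emph{Two families.} Let $1/\lambda$ be an integer. Partition $\cA$ into $K=\lambda^{-d_a}$ cubes $A_j$ of side $\lambda$, with centers $a^j$. Choose state cubes $Q_1,\dots,Q_m$ of side $\lambda$, with centers $s^i$, in one of two ways:
\begin{enumerate}
\item[(A)] $m=1$ and $s^1=0$;
\item[(B)] $m=\lambda^{-d_s}$, and the cubes partition $[1,2)^{d_s}$.
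\end{enumerate}
Let $\psi:\R^p\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)^p$, and equal to $1$ on $[-\frac14,\frac14]^p$. For $v\in\{1,\dots,K\}^m$, let $f_v=(g_v,0,\dots,0)$, where
\[
g_v(z)=\Delta\sum_{i=1}^m\psi\Big(\frac{z-(s^i,a^{v_i})}\lambda\Big),\qquad\Delta=\frac{c_0\lambda^\nu}{\sqrt m}.
\]
The supports are disjoint, so $\|g_v\|_{H^l}\le C_l\Delta\sqrt m\,\lambda^{p/2-l}$ for integers $l\ge0$. By interpolation, the same holds for $l=\nu+p/2$. Hence $\|g_v\|_k\le Cc_0$. If $\nu\ge1$, the Lipschitz constant of $g_v$ is at most $C\Delta/\lambda\le Cc_0$. So $f_v\in\cF$ for a small enough constant $c_0\le1$.

\emph{The gain of a policy.} Let $\Psi(x)=R_{\max}\E\,\Phi(x+w)$ with $w\sim\mathcal N(0,\sigma^2)$. On $[0,1]$, $\Psi'$ lies between two positive constants. The value $J_r(\pi,0)$ does not depend on $\pi$, and
\[
\Gamma_v(\pi):=J_r(\pi,f_v)-J_r(\pi,0)=\sum_{t=0}^{T-2}\E_{f_v}^\pi\big[\Psi(g_v(z_t))-\Psi(0)\big]\ge0 .
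\]
We have $\sup_\pi\Gamma_v(\pi)\ge c_1\Delta$ for a constant $c_1>0$. In family (A), play $a^{v_1}$ at time $0$. In family (B), the state at time $1$ has law $\mathcal N(0,\sigma^2I)$. With probability bounded below, it falls in one of the closed cubes of side $\lambda/2$ centered at the $s^i$. These cubes are disjoint, so some continuous policy plays $a^{v_i}$ on the $i$th of them for every $i$.

For an upper bound, let $\omega$ be the unit mass at $0$ plus $\sigma^{-d_s}$ times Lebesgue measure. Under any dynamics and any actions, the law of each state is at most $\omega$. In both families $\omega(Q_i)\le C/m$. Put
\[
y_{i,j}(\pi)=\sum_{t<T}\omega\{s\in Q_i:\ \pi\text{ plays an action in }A_j\text{ in state }s\text{ at time }t\}.
\]
Then
\[
\sum_jy_{i,j}(\pi)\le\frac Cm,\qquad\Gamma_v(\pi)\le C\Delta\sum_iy_{i,v_i}(\pi).
\]

\emph{Change of measure.} Fix an algorithm that outputs $\hat\pi$ after $n$ episodes. Let $P_v$ be the law of its interaction with $f_v$. Let $P_{v\setminus i}$ be the law when the $i$th bump is removed, which does not depend on $v_i$. Under $P_{v\setminus i}$, the expected number of visits to $Q_i$ is at most $Cn/m$. By \eqref{eq:kl}, the average of $\KL(P_{v\setminus i}\|P_v)$ over $v_i$ is at most $C\Delta^2n/(mK)$. Also, the average of $\E_{v\setminus i}\,y_{i,v_i}(\hat\pi)$ over $v_i$ is at most $C/(mK)$.

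Since $0\le y_{i,j}\le C/m$, the inequalities of Pinsker and Jensen give
\[
\avg_v\E_v\,y_{i,v_i}(\hat\pi)\le\frac Cm\Big(\frac1K+\sqrt{\frac{\Delta^2n}{mK}}\Big),
\quad\text{so}\quad
\avg_v\E_v\Gamma_v(\hat\pi)\le C\Delta\Big(\frac1K+\sqrt{\frac{\Delta^2n}{mK}}\Big).
\]

Take the smallest admissible $\lambda$ with $c_1\Delta\ge2\epsilon$. As $\epsilon\to0$, we have $\Delta\asymp\epsilon$ and $K\to\infty$. An algorithm that solves the problem has $\E_v\Gamma_v(\hat\pi)\ge\frac5{12}c_1\Delta$ for every $v$. For small $\epsilon$ this forces $n\ge mK/(C\Delta^2)$.

In family (A), $\lambda\asymp\epsilon^{1/\nu}$ and $mK\asymp\epsilon^{-d_a/\nu}$. In family (B), $\lambda\asymp\epsilon^{2/(2\nu+d_s)}$ and $mK\asymp\epsilon^{-2p/(2\nu+d_s)}$. Both families lie in $\cF$, so both bounds apply.
\end{proof}

\end{document}
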